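# A Short Proof of Strong Convergence of a Hybrid Algorithm for Constrained Triple Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorems of Ceng, Liao, Pang, and Wen for a hybrid algorithm with equilibrium, variational inequality, convex minimization, and fixed point constraints in a real Hilbert space. One elementary property of averaged mappings replaces their separate analyses of these constraints. We assume that the constraints have a common solution and keep the original parameter conditions, except for one that is not needed. The iterates then converge strongly to the unique solution of a variational inequality over the common solution set, and the original assumption $\|x_n-y_n\|\to0$ holds automatically. If in addition $\liminf\|x_n-y_n\|/\alpha_n=0$, the limit is the unique solution of the triple hierarchical variational inequality.

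## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $P_C$ the projection onto $C$. We write $\operatorname{Fix}(R)$ for the fixed point set of a mapping $R$. For $\beta>0$, a mapping $A$ is *$\beta$-inverse-strongly monotone* ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ on its domain.

The variational inequality problem (VIP) for $A$ asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solutions form the set $\operatorname{VI}(C,A)$.

Let $\Theta:C\times C\to\mathbb R$, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. The generalized mixed equilibrium problem (GMEP) of Peng and Yao [2] asks for $x\in\operatorname{dom}\varphi$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$
Its solutions form the set $\operatorname{GMEP}(\Theta,\varphi,A)$. The customary hypotheses are (A1)–(A4) together with one of (B1), (B2):

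- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) each $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- (B1) for all $u\in H$ and $r>0$, some $y\in C$ makes the left side of (3) below negative for all $z\in C$ outside a bounded set;
- (B2) $C$ is bounded.

Under these hypotheses, for all $u\in H$ and $r>0$ there is $z\in\operatorname{dom}\varphi$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-u\rangle\ge0,\quad\forall y\in C;\tag{3}$$
see [2, 3]. This solvability is what makes the algorithm below well defined. The solution is unique, as we check in Lemma 3, and is denoted by $J_r^{(\Theta,\varphi)}u$. Note that $J_r^{(0,0)}=P_C$.

The general system of variational inequalities (GSVI) asks for $(x,y)\in C\times C$ with
$$\langle\nu_1F_1y+x-y,z-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,z-y\rangle\ge0,\quad\forall z\in C.\tag{4}$$
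Following Ceng, Wang, and Yao [4], one represents it by the set $\operatorname{GSVI}(G):=\operatorname{Fix}(G)$, where $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

The convex minimization problem (CMP) is to minimize over $C$ a convex function $f$ with $L$-Lipschitz gradient. Its solution set is denoted by $\Gamma$. We take $f$ to be defined on $H$; Remark 7 treats functions given only on $C$. For $\theta_n\in(0,2/L)$, Xu's decomposition [5] of the gradient-projection step defines $T_n$ by
$$Q_n:=P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n,\qquad s_n=\frac{2-\theta_nL}{4}\in\left(0,\tfrac12\right).\tag{5}$$

Finally, let $S_1,S_2,\dots:H\to H$ be nonexpansive and let $0<\lambda_k\le b<1$. The associated $W$-mappings [6] are
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{6}$$

Building on the three-level problems of Iiduka [7], Ceng, Liao, Pang, and Wen [1] combined these constraints in the following triple hierarchical variational inequality (THVI).

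**Problem 1.** Let $M,N\ge1$, and let $f$, $\{S_k\}$, $\{\lambda_k\}$ be as above. Assume the following.

- For $1\le k\le M$, the pair $(\Theta_k,\varphi_k)$ satisfies the hypotheses above, and $B_k:H\to H$ is $\mu_k$-ism.
- For $1\le i\le N$, $A_i:H\to H$ is $\eta_i$-ism.
- For $j=1,2$, $F_j:C\to H$ is $\zeta_j$-ism and $0<\nu_j<2\zeta_j$.
- $S:H\to H$ is nonexpansive, $V:H\to H$ is $l$-Lipschitz, and $F:H\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone.
- $0<\mu<2\eta/\kappa^2$, $0<\gamma\le\tau$, and $0\le\gamma l<\tau$, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$.

Put
$$\Omega=\bigcap_{k\ge1}\operatorname{Fix}(S_k)\cap\bigcap_{k=1}^M\operatorname{GMEP}(\Theta_k,\varphi_k,B_k)\cap\bigcap_{i=1}^N\operatorname{VI}(C,A_i)\cap\operatorname{GSVI}(G)\cap\Gamma,\tag{7}$$
$$\Xi=\{z\in\Omega:\langle(\mu F-\gamma S)z,p-z\rangle\ge0\ \ \forall p\in\Omega\}.\tag{8}$$
The THVI is to find $x^*\in\Xi$ with
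$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Xi.\tag{9}$$

The algorithm of [1] starts from any $x_1\in H$ and sets
$$\begin{aligned}
u_n&=J^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}B_M)\cdots J^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}B_1)x_n,\\
v_n&=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\
y_n&=\alpha_n\gamma Sv_n+(I-\alpha_n\mu F)W_nGv_n,\\
x_{n+1}&=s_n\gamma Vx_n+(I-s_n\mu F)T_ny_n,
\end{aligned}\tag{10}$$
where $\alpha_n\in(0,1]$. The parameter conditions are:

- (H1) $s_n\to0$;
- (H2) $\sum s_n=\infty$ and $|\alpha_n-\alpha_{n-1}|=o(s_n\alpha_n)$;
- (H3) $b^n=o(s_n\alpha_n)$ and $|s_n-s_{n-1}|=o(s_n\alpha_n)$;
- (H4) $\alpha_n=o(s_n)$;
- (H5) each $\{\lambda_{i,n}\}_n$ lies in a compact subinterval of $(0,2\eta_i)$, and $|\lambda_{i,n}-\lambda_{i,n-1}|=o(s_n\alpha_n)$;
- (H6) each $\{r_{k,n}\}_n$ lies in a compact subinterval of $(0,2\mu_k)$, and $|r_{k,n}-r_{k,n-1}|=o(s_n\alpha_n)$.

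In [1], condition (H3) also contains
$$|1/\alpha_n-1/\alpha_{n-1}|=o(s_n).\tag{11}$$

**Theorem CLPW** (see [1, Theorems 19 and 20]). *In the setting of Problem 1, assume $\Xi\ne\emptyset$, (H1)–(H6), and (11). Then:*

(a) *$\|x_{n+1}-x_n\|=o(\alpha_n)$.*

(b) *If $\|x_n-y_n\|\to0$, all weak cluster points of $\{x_n\}$ lie in $\Omega$, and $\{x_n\}$ converges strongly to the unique solution $x^*\in\Omega$ of the hierarchical fixed point problem (HFPP)*
$$\langle(\gamma V-\mu F)x^*,p-x^*\rangle\le0,\quad\forall p\in\Omega.\tag{12}$$

(c) *If $\|x_n-y_n\|=o(\alpha_n)$, all weak cluster points lie in $\Xi$, and $\{x_n\}$ converges strongly to the unique solution of (9).*

The only earlier proof of this theorem known to us is that of [1], which examines each kind of constraint separately. Streamlined arguments exist for related schemes. Chancelier [9] extended Xu's viscosity argument [8] to sequences of mappings, and Aoyama and Kimura [10] reduced hybrid steepest descent to Halpern's iteration. The closest recent work is that of Sulaver [11], who treats an equilibrium problem, a GSVI, and $W$-mappings by weighted descent inequalities. Her scheme has no step $T_n$ and no level $\Xi$. None of these three papers gives (a) or (c).

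In this paper we prove all of Theorem CLPW. We need only $\Omega\ne\emptyset$ in place of $\Xi\neq\emptyset$, and we need neither (11) nor the assumption in (b). The idea is that, up to vanishing errors, an iteration is a chain of mappings, none of which increases the distance to a point of $\Omega$. Since $x_{n+1}-x_n\to0$, the chain nearly returns to its starting point, so the distance lost at each link tends to zero. An averaged mapping that loses almost no distance hardly moves its argument. This one observation, which is the strong nonexpansiveness principle of Bruck and Reich [12] (see [13] for sequences of mappings), deals with all five kinds of constraints.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak subsequential limits of $\{x_n\}$. We write $a_n\approx a_n'$ when $\|a_n-a_n'\|\to0$.

Besides the solvability of (3) and basic Hilbert space theory, we quote only the Baillon–Haddad theorem [15], [16, Theorem 3.1]: *if a convex function on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, then that gradient is $(1/L)$-ism.* The lemmas below are standard, and we prove them in full.

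For $0<\varepsilon<1$, write $Q\in\mathcal A(\varepsilon)$ if $Q=\varepsilon I+(1-\varepsilon)R$ with $R$ nonexpansive, or equivalently if $Q-\varepsilon I$ is $(1-\varepsilon)$-Lipschitz. Such a mapping is called *averaged* and is nonexpansive. The class $\mathcal A(\varepsilon)$ grows as $\varepsilon$ decreases.

**Lemma 2.**

(i) *If $Q\in\mathcal A(\varepsilon)$ and $Q'\in\mathcal A(\varepsilon')$ can be composed, then $QQ'\in\mathcal A(\varepsilon\varepsilon')$.*

(ii) *Let $E_n\in\mathcal A(\varepsilon)$ fix $p$ for every $n$, and let $\{z_n\}$ be bounded. If $\|z_n-p\|-\|E_nz_n-p\|\to0$, then $E_nz_n\approx z_n$.*

*Proof.* (i) The mapping $QQ'-\varepsilon\varepsilon'I=(Q-\varepsilon I)Q'+\varepsilon(Q'-\varepsilon'I)$ has Lipschitz constant $(1-\varepsilon)+\varepsilon(1-\varepsilon')=1-\varepsilon\varepsilon'$.

(ii) If $E=\varepsilon I+(1-\varepsilon)R$ fixes $p$, so does $R$. The claim follows from
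$$\begin{aligned}\|Ez-p\|^2&=\varepsilon\|z-p\|^2+(1-\varepsilon)\|Rz-p\|^2-\varepsilon(1-\varepsilon)\|z-Rz\|^2\\&\le\|z-p\|^2-\varepsilon\|z-Ez\|^2.\qquad\square\end{aligned}$$

**Lemma 3.** *Let $B$ be $\beta$-ism on $C$ or on $H$, and put $K_r=J_r^{(\Theta,\varphi)}(I-rB)$ for $r>0$. Then:*

(i) *$\operatorname{Fix}(K_r)=\operatorname{GMEP}(\Theta,\varphi,B)$, and $K_r\in\mathcal A\big(\frac12-\frac r{4\beta}\big)$ if $r<2\beta$;*

(ii) *$\|K_tx-K_rx\|\le|1-t/r|\,\|x-K_rx\|$ for all $r,t>0$.*

*In particular, this applies to $K_r=P_C(I-rB)$, whose fixed point set is $\operatorname{VI}(C,B)$.*

*Proof.* Let $z$ and $z'$ solve (3) for the data $(u,r)$ and $(u',t)$, respectively. Test each inequality with the other solution and add. By (A2),
$$\Big\langle z-z',\frac{u-z}r-\frac{u'-z'}t\Big\rangle\ge0.\tag{13}$$

(i) With $t=r$, (13) shows that $J_r=J_r^{(\Theta,\varphi)}$ is single-valued and $1$-ism. Putting $z=x$ and $u=x-rBx$ in (3) gives (2) for $B$, which identifies the fixed points.

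Expanding the square shows that $I-2\beta B$ is nonexpansive, and likewise $I-2J_r$. Hence $I-rB\in\mathcal A(1-\frac r{2\beta})$ and $J_r\in\mathcal A(\frac12)$. Apply Lemma 2(i).

(ii) Take $u=x-rBx$ and $u'=x-tBx$ in (13). The terms $Bx$ cancel, and multiplication by $t$ leaves $\|z-z'\|^2\le(t/r-1)\langle z-z',x-z\rangle$. $\square$

The next lemma collects Yamada's contraction estimate [17], Browder's demiclosedness principle, and a familiar recursion (see [18]).

**Lemma 4.**

(i) *For $F,\mu,\tau$ as in Problem 1 and $t\in[0,1]$, the mapping $I-t\mu F$ is $(1-t\tau)$-Lipschitz.*

(ii) *Let $D$ be closed and convex and $R:D\to H$ nonexpansive. Then $\operatorname{Fix}(R)$ is closed and convex. If $z_n\in D$, $z_n\rightharpoonup z$, and $Rz_n\approx z_n$, then $Rz=z$.*

(iii) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nc_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, and $\limsup c_n\le0$. Then $a_n\to0$.*

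*Proof.* (i) Expanding the square shows that $I-\mu F$ has Lipschitz constant $\sqrt{1-2\mu\eta+\mu^2\kappa^2}=1-\tau$. Now write $I-t\mu F=(1-t)I+t(I-\mu F)$.

(ii) For $x\in D$, the function $h_x(z)=\|Rx-z\|^2-\|x-z\|^2$ is continuous and affine. A point $z\in D$ is fixed if and only if $h_x(z)\le0$ for all $x\in D$ (for sufficiency take $x=z$). This gives the first claim. For the second, $z\in D$ and $\|Rx-z_n\|\le\|x-z_n\|+o(1)$, so $h_x(z)=\lim h_x(z_n)\le0$.

(iii) For each $\xi>0$ we eventually have $(a_{n+1}-\xi)^+\le e^{-t_n}(a_n-\xi)^+$. Hence $\limsup a_n\le\xi$. $\square$

## 3. Strong Convergence for the THVI and the HFPP

We first locate the weak cluster points of the iterates, and then prove convergence in norm.

**Theorem 5.** *In the setting of Problem 1, assume $\Omega\neq\emptyset$ and (H1)–(H6). Then the sequence $\{x_n\}$ generated by (10) is bounded, and*

(i) *$\|x_{n+1}-x_n\|=o(\alpha_n)$;*

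(ii) *$\|x_n-y_n\|\to0$ and $\omega_w(x_n)\subset\Omega$.*

*Proof.* Put $m=M+N$. The first two lines of (10) apply $m$ mappings of the form $K_r$ in Lemma 3. Call them $K_{1,n},\dots,K_{m,n}$ in order of application, and set $K_{m+1,n}=G$ and $K_{m+2,n}=W_n$. Define
$$z_n^0=x_n,\qquad z_n^j=K_{j,n}z_n^{j-1}\quad(1\le j\le m+2).$$
Thus $z_n^m=v_n$. We abbreviate $g_n=z_n^{m+1}=Gv_n$ and $w_n=z_n^{m+2}=W_ng_n$.

All the mappings $K_{j,n}$ and $U_{n,k}$ belong to a single class $\mathcal A(\varepsilon)$. For $j\le m$ this follows from Lemma 3(i), (H5), and (H6). For $G$ it follows from Lemmas 3(i) and 2(i). Downward induction in (6) gives $U_{n,k}\in\mathcal A(1-b)$.

Lemma 3(i) with $\beta=1/L$ gives $Q_n\in\mathcal A(s_n)$, so $T_n$ is nonexpansive. Also $\operatorname{Fix}(T_n)=\operatorname{Fix}(Q_n)=\operatorname{VI}(C,\nabla f)=\Gamma$, since $f$ is convex. All these mappings therefore fix every point of $\Omega$, and $\Omega$ is exactly the common fixed point set of the nonexpansive mappings
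$$K_{1,1},\ \dots,\ K_{m,1},\ G,\ Q_1,\ S_1,\ S_2,\ \dots\tag{14}$$

Fix $p\in\Omega$ and put $\delta=\tau-\gamma l\in(0,1]$. The argument has three steps.

*Step 1. The iterates are bounded.* By nonexpansiveness,
$$\|x_n-p\|\ge\|z_n^1-p\|\ge\dots\ge\|z_n^{m+2}-p\|=\|w_n-p\|.\tag{15}$$
Lemma 4(i) and $\gamma\le\tau$ give
$$\|y_n-p-\alpha_n(\gamma S-\mu F)p\|\le\alpha_n\gamma\|v_n-p\|+(1-\alpha_n\tau)\|w_n-p\|\le\|x_n-p\|,$$
and consequently
$$\begin{aligned}\|x_{n+1}-p-s_n(\gamma V-\mu F)p\|&\le s_n\gamma l\|x_n-p\|+(1-s_n\tau)\|y_n-p\|\\&\le(1-\delta s_n)\|x_n-p\|+\alpha_n\|(\gamma S-\mu F)p\|.\end{aligned}\tag{16}$$
By (H4), there is a constant $c$ with $\|x_{n+1}-p\|\le(1-\delta s_n)\|x_n-p\|+\delta s_nc$. Hence $\|x_n-p\|\le\max\{\|x_1-p\|,c\}$.

The sequences $z_n^j$, $y_n$, $T_ny_n$, and their images under $S$, $V$, $F$ are then bounded too. Since $\alpha_n,s_n\to0$, (10) yields
$$y_n\approx w_n,\qquad x_{n+1}\approx T_ny_n.\tag{17}$$

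*Step 2. Assertion (i) holds.* For every bounded sequence $\{a_n\}$ in the relevant domain,
$$\|K_{j,n}a_n-K_{j,n-1}a_n\|=o(s_n\alpha_n),\qquad\|T_na_n-T_{n-1}a_n\|=o(s_n\alpha_n).\tag{18}$$
Indeed, a nonexpansive mapping fixing $p$ moves a point $a$ by at most $2\|a-p\|$. For $j\le m$, (18) therefore follows from Lemma 3(ii), (H5), and (H6). The mapping $G$ does not depend on $n$. For $W_n$, use (H3) and the following consequence of (6):
$$\|W_na-W_{n-1}a\|\le\lambda_1\cdots\lambda_{n-1}\|U_{n,n}a-a\|\le b^n\|S_na-a\|.$$
Finally, $\theta_n=(2-4s_n)/L$ is bounded away from zero, so Lemma 3(ii) gives $\|Q_na_n-Q_{n-1}a_n\|=O(|s_n-s_{n-1}|)$. The same bound holds for $T_n=I+(Q_n-I)/(1-s_n)$ because $s_n<\frac12$, and (H3) applies.

Write $\Delta a_n=a_n-a_{n-1}$. By (18), $\|\Delta z_n^j\|\le\|\Delta z_n^{j-1}\|+o(s_n\alpha_n)$. So $\|\Delta v_n\|$ and $\|\Delta w_n\|$ are at most $\|\Delta x_n\|+o(s_n\alpha_n)$.

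In the formulas for $y_{n-1}$ and $x_n$, replacing $\alpha_{n-1},s_{n-1},T_{n-1}$ by $\alpha_n,s_n,T_n$ causes an error $o(s_n\alpha_n)$, by (H2), (H3), and (18). Lemma 4(i) thus gives
$$\begin{aligned}
\|\Delta y_n\|&\le\alpha_n\gamma\|\Delta v_n\|+(1-\alpha_n\tau)\|\Delta w_n\|+o(s_n\alpha_n)\le\|\Delta x_n\|+o(s_n\alpha_n),\\
\|\Delta x_{n+1}\|&\le s_n\gamma l\|\Delta x_n\|+(1-s_n\tau)\|\Delta y_n\|+o(s_n\alpha_n)\le(1-\delta s_n)\|\Delta x_n\|+o(s_n\alpha_n).
\end{aligned}$$
By (H2), $\alpha_{n-1}/\alpha_n\le1+\delta s_n/2$ for large $n$. For such $n$,
$$\frac{\|\Delta x_{n+1}\|}{\alpha_n}\le\Big(1-\frac{\delta s_n}2\Big)\frac{\|\Delta x_n\|}{\alpha_{n-1}}+o(s_n),$$
and Lemma 4(iii) proves (i).

*Step 3. Assertion (ii) holds.* By Step 2 and (17), $x_n\approx T_ny_n$. Hence
$$\|x_n-p\|\le\|y_n-p\|+o(1)=\|w_n-p\|+o(1).$$
Every gap in the chain (15) therefore tends to zero. Applying Lemma 2(ii) to each link, we obtain
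$$T_ny_n\approx x_n\approx z_n^1\approx\dots\approx z_n^{m+2}\approx y_n.\tag{19}$$
In particular, $\|x_n-y_n\|\to0$.

The same reasoning works inside $W_n$. We claim that $U_{n,k}g_n\approx g_n$ for each fixed $k$. The case $k=1$ is part of (19). If the claim holds for $k$, then $S_kU_{n,k+1}g_n\approx g_n$, by (6) and $\lambda_k>0$. Thus
$$\|g_n-p\|\ge\|U_{n,k+1}g_n-p\|\ge\|S_kU_{n,k+1}g_n-p\|=\|g_n-p\|+o(1),$$
and Lemma 2(ii) proves the claim for $k+1$. It follows that
$$S_kg_n\approx S_kU_{n,k+1}g_n\approx g_n\quad\text{for every }k.$$

By (19) and (5), we also have $Gv_n\approx v_n$, $Q_ny_n\approx y_n$, and $K_{j,n}z_n^{j-1}\approx z_n^{j-1}$. The step sizes $\theta_n,r_{k,n},\lambda_{i,n}$ are bounded away from zero. So Lemma 3(ii), with $r$ the $n$th step size and $t$ the first, gives
$$Q_1y_n\approx y_n,\qquad K_{j,1}z_n^{j-1}\approx z_n^{j-1}\quad(j\le m).$$

For every mapping $R$ in (14) we have now found a sequence $a_n\approx x_n$ in its domain with $Ra_n\approx a_n$. By Lemma 4(ii), each point of $\omega_w(x_n)$ is fixed by all these mappings, and so lies in $\Omega$. $\square$

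**Theorem 6.** *Under the assumptions of Theorem 5, the following hold.*

(i) *$\{x_n\}$ converges strongly to the unique solution $x^*\in\Omega$ of (12). Equivalently, $x^*=P_\Omega(I-\mu F+\gamma V)x^*$.*

(ii) *If $\liminf\|x_n-y_n\|/\alpha_n=0$, then $\omega_w(x_n)=\{x^*\}\subset\Xi$, and $x^*$ is the unique solution of the THVI (9).*

*Proof.* (i) By (14) and Lemma 4(ii), $\Omega$ is closed and convex. By Lemma 4(i), $I-\mu F+\gamma V$ is $(1-\delta)$-Lipschitz. Hence $P_\Omega(I-\mu F+\gamma V)$ has a unique fixed point $x^*$. By the characterization of projections, $x^*$ is the unique solution of (12).

Put $h=(\gamma V-\mu F)x^*$. Since $\{x_n\}$ is bounded and $\omega_w(x_n)\subset\Omega$, (12) gives $\limsup\langle h,x_{n+1}-x^*\rangle\le0$. Using (16) with $p=x^*$, we get
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|x_{n+1}-x^*-s_nh\|^2+2s_n\langle h,x_{n+1}-x^*\rangle\\&\le(1-\delta s_n)\|x_n-x^*\|^2+O(\alpha_n)+2s_n\langle h,x_{n+1}-x^*\rangle.\end{aligned}$$
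By (H4) and Lemma 4(iii), $x_n\to x^*$.

(ii) By (19), $v_n$, $w_n$, and $y_n$ also converge to $x^*$. Thus $h_n:=\gamma Sv_n-\mu Fw_n\to(\gamma S-\mu F)x^*$. Let $p\in\Omega$. Since $w_n=y_n-\alpha_nh_n$, (15) gives
$$\|x_n-p\|^2\ge\|w_n-p\|^2\ge\|y_n-p\|^2+2\alpha_n\langle h_n,p-y_n\rangle.$$
Therefore
$$2\langle h_n,p-y_n\rangle\le\frac{\|x_n-y_n\|}{\alpha_n}\big(\|x_n-p\|+\|y_n-p\|\big).$$
The right side tends to zero along a subsequence, so $\langle(\gamma S-\mu F)x^*,p-x^*\rangle\le0$. Hence $x^*\in\Xi$. Since $\Xi\subset\Omega$, (12) implies (9).

If $x'$ also solves (9), adding the two inequalities gives
$$\langle(\mu F-\gamma V)x^*-(\mu F-\gamma V)x',x^*-x'\rangle\le0.$$
The left side is at least $\delta\|x^*-x'\|^2$, because $I-\mu F+\gamma V$ is $(1-\delta)$-Lipschitz. So $x'=x^*$. $\square$

Since $\Xi\ne\emptyset$ implies $\Omega\ne\emptyset$, Theorems 5 and 6 contain every assertion of Theorem CLPW.

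**Remark 7.** In [1], $f$ is written as a function on $C$, although $T_n$ is applied to $y_n$, which may lie outside $C$. This is why we took $f$ on $H$. If $f$ is given only on $C$, then (10) makes sense only when all $y_n\in C$, and our theorems hold in that case as well.

To see this, let $E$ be the closed linear span of $C-C$. Replacing $\nabla f$ by $P_E\nabla f$ changes neither $Q_n$ nor $\operatorname{VI}(C,\nabla f)$. Given $x,y\in C$, take a polytope $\Pi\subset C$ containing them, and let $E'$ be the span of $\Pi-\Pi$. The Baillon–Haddad theorem on the relative interior of $\Pi$, together with continuity, gives
$$L\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|P_{E'}(\nabla f(x)-\nabla f(y))\|^2.$$
Taking the supremum over $\Pi$ shows that $P_E\nabla f$ is $(1/L)$-ism on $C$. The proofs above evaluate $Q_n$ and $T_n$ only at the points $y_k$ and at points of $C$, so they apply unchanged.

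**Remark 8.** The extra assumption in Theorem 6(ii) cannot be deleted. Take $H=C=\mathbb R$ and let $\Theta_k,\varphi_k,B_k,A_i,F_1,F_2,f,V$ all vanish. Let $S_k=F=I$, $S\equiv1$, and $\mu=\gamma=\tau=1$. Then $\Omega=\mathbb R$ and $x_n\to0$, whereas $\Xi=\{1\}$.

Omitting (11), on the other hand, admits new parameters. The choice $s_n=\frac13n^{-1/2}$, $\alpha_n=n^{-3/4}$ satisfies (H1)–(H4) but not (11).

**Remark 9.** The proof compares with earlier work as follows.

(a) The outline (boundedness, asymptotic regularity, cluster points, scalar recursion) is the usual one for viscosity methods [8, 9] and is also that of [1]. For a simpler two-step scheme, the fact that the limit does not depend on $S$ when $\alpha_n=o(s_n)$ appears in [14]. The lemmas of Section 2 are not new. The saving comes from treating all the constraints as one chain.

(b) Step 3 replaces displays (84)–(138) of [1] and proves the relation $x_n\approx y_n$, which is assumed there. It needs no estimates for the values of $A_i$, $B_k$, or $F_j$, no maximal monotonicity argument, and no passage to the limit in an equilibrium inequality. Proving norm convergence before membership in $\Xi$ also removes Minty's lemma and the second convergence proof in [1].

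(c) The limit mapping $W=\lim W_n$ and the results of [6] about it are not used. Sulaver [11, Theorem 3.1 and Corollary 3.2] already avoids them, by a weighted inequality that also yields rates. The induction in Step 3 is a qualitative counterpart that needs no inequality beyond Lemma 2(ii).

(d) A uniform descent inequality of the kind used in [11] is not available for $T_n$: if $C=H$ and $f=\frac L2\|\cdot\|^2$, then $T_n\to-I$. Step 3 needs none, because $T_n$ is the last link of a chain that closes up, and the other links force $T_ny_n\approx y_n$.
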